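# A short proof of dead-beat stability for constrained model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu (2022) proposed a model predictive control (MPC) scheme for controllable single-input linear systems with constraints, in which the horizon equals the state dimension $n$ and only the terminal state is penalized. We give a short proof that the scheme is recursively feasible, asymptotically stable, and dead-beat from every feasible initial state. If $n$ consecutive plans end at the origin, the state reaches the origin. By linearity, the state is therefore a linear function of the last $n$ predicted terminal states, whatever plans are used. No canonical form, eigenvalue computation or closed-loop solution formula is needed. We make three assumptions, all used in the original proof: the terminal set is admissible and invariant under a linear feedback, the terminal weight is computed from that feedback, and small states can be steered admissibly to zero in $n$ steps. The original statement does not fully impose them, and exact counterexamples show that none can be dropped. The assumption on the weight may be replaced by smallness of the terminal set.

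**Keywords:** Model predictive control; dead-beat control; finite-time stability; terminal conditions

## 1. Introduction

A discrete-time controller is dead-beat if it brings the state exactly to rest after finitely many steps. For a controllable linear plant without constraints, linear feedback achieves this in at most $n$ steps [1, 2]. Such a feedback can also be obtained by minimizing a terminal cost [3].

Hard constraints are usually handled by MPC. The standard analysis shifts the previous plan and appends a terminal control, which gives feasibility and cost descent [4]. Exact conditions for this descent are given in [5]. Convergence of the state is then normally read off from the stage cost.

Zhu [6, Theorem 4] obtained constrained dead-beat control from an MPC with horizon $n$ and no stage cost. Descent then shows only that the *predicted terminal state* tends to zero, and the work lies in passing to the actual state. In [6], the applied input is written as the dead-beat feedback plus a vanishing perturbation; compare [7]. The dead-beat matrix is shown to be nilpotent through the companion form and the Cayley–Hamilton theorem. The perturbed system is then solved explicitly, and two theorems on unconstrained MPC give termination near the origin. This line of work is continued in [8], whose text was not available to us, so our comparisons are with [6].

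The present paper shows that the elementary fact behind termination already implies convergence, so that the perturbation analysis can be removed. Its contributions are:

1. a proof of Zhu's theorem, under the hypotheses that the original proof uses, in which the passage from predicted to actual states is an inclusion between the kernels of two linear maps;
2. by the same proof, the result for any terminal gain satisfying those hypotheses, and settling in $2n$ steps for any positive definite weight when the invariant terminal set is small enough;
3. counterexamples showing that the theorem is false as literally printed, so that hypotheses of this kind are unavoidable.

The shifted plan is classical [4]. The uniqueness argument in part 1) of Lemma 1 is that of [6, Theorem 1], and it is repeated in full. The simplification is the deduction of part 2) from part 1).

## 2. Problem formulation

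Let $(A,B)$ be controllable, and consider

$$x(k+1)=Ax(k)+Bu(k),\qquad x\in\mathbb R^n,\quad u\in\mathbb R, \tag{1}$$

with constraints $x\in\mathcal X$ and $u\in\mathcal U$. We write $\|x\|$ for the Euclidean norm and $\|x\|_P^2=x^TPx$.

A *plan* at time $k$ is a vector $U(k)=[u(0|k),\dots,u(n-1|k)]^T$. It generates predictions $x(i|k)$ from $x(0|k)=x(k)$ through (1), and its *endpoint* is

$$z(k):=x(n|k)=A^nx(k)+SU(k),\qquad S=[A^{n-1}B\ \cdots\ AB\ \ B].$$

Only the first entry of a plan is applied:

$$u(k)=u(0|k). \tag{2}$$

By controllability, $S$ is invertible. Hence each state has exactly one plan with endpoint zero, which we call its *null plan*. The inputs and predictions of the null plan depend linearly on the state.

The aim is to choose plans that respect the constraints and give $x(k)=0$ from some time $T$ on.

## 3. Unconstrained dead-beat MPC

In this section there is no cost and there are no constraints.

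**Lemma 1.** *Let arbitrary plans be applied to (1) through (2).*

1. *If $z(k)=\dots=z(k+n-1)=0$, then $x(k+i)=x(i|k)$ for $0\le i\le n$. In particular, $x(k+n)=0$.*
2. *There is a constant $c>0$, depending only on $(A,B)$, such that for all plans and all $k$,*

$$\|x(k+n)\|\le c\max_{0\le j<n}\|z(k+j)\|. \tag{3}$$

**Proof.** 1) Deleting the first entry of a null plan and appending $0$ gives a plan from the next state with endpoint zero. By uniqueness, it is the next null plan. The $n$ applied inputs are therefore the entries of $U(k)$.

2) The state $x(k+n)$ and the stacked endpoints $Z=(z(k),\dots,z(k+n-1))$ are linear functions of

$$w=(x(k),U(k),\dots,U(k+n-1))\in\mathbb R^{n+n^2},$$

say $x(k+n)=Fw$ and $Z=Gw$. The matrices $F$ and $G$ depend only on $(A,B)$. Part 1) says that $\ker G\subset\ker F$. Thus $F=LG$ for some matrix $L$, and $x(k+n)=LZ$ gives (3). $\square$

## 4. Constrained dead-beat MPC

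The controller of [6] applies (2) to a minimizer of

$$\min_{U(k)}\ \|z(k)\|_P^2\quad\text{s.t.}\quad x(i|k)\in\mathcal X,\ \ u(i-1|k)\in\mathcal U\ \ (1\le i\le n),\quad z(k)\in\mathcal X_f. \tag{4}$$

The weight $P\succ0$ solves

$$(A-BK)^TP(A-BK)-P=-Q-K^TRK \tag{5}$$

for a stabilizing gain $K$ and weights $Q\succ0$, $R>0$. As in [6], the minimum is understood to be attained whenever (4) is feasible. This is automatic for closed sets, since the cost is coercive in $U(k)$. Convexity of the sets will not be used.

Let $K_f$ be a terminal gain, and put $A_f=A-BK_f$. The hypotheses are:

- **(A1)** $\mathcal X_f\subset\mathcal X$, $\ -K_f\mathcal X_f\subset\mathcal U$, and $A_f\mathcal X_f\subset\mathcal X_f$.
- **(A2)** For some $\delta>0$, the null plan is feasible for (4) whenever $\|x(k)\|\le\delta$.
- **(A3)** $K=K_f$ in (5).

The last one may be replaced by the following, which allows any $P\succ0$:

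- **(A3′)** $\|x\|\le\delta/c$ for all $x\in\mathcal X_f$, with $c$ as in Lemma 1.

**Remark 1 (the setting of [6]).** There $K_f$ is the dead-beat gain $K_{db}$, defined by letting $-K_{db}x$ be the first input of the null plan from $x$. Each of (A1)–(A3) is used in the proof of [6, Theorem 4].

- The last inclusion of (A1) is printed with $\mathcal X$ on the right. The remark following it calls this invariance, and the feasibility argument needs invariance.
- Entry into $\mathcal X_f$ is inferred from convergence to the origin, which presupposes $0\in\operatorname{int}\mathcal X_f$. This implies (A2). Indeed, by part 1) of Lemma 1 the null plan is generated by the feedback $-K_{db}x$, so by (A1) it is feasible from every point of $\mathcal X_f$.
- The gain $K$ is introduced as any stabilizing gain. However, the descent estimate propagates the endpoint by $A-BK$ after appending the input $-K_{db}z(k)$, which identifies $K$ with $K_{db}$.

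For any $K_f$, (A2) also holds if $0\in\mathcal X_f$ and the origin is interior to $\mathcal X$ and $\mathcal U$, because the null plan is linear in the state.

**Theorem 1.** *Let (1) be controlled by (4) and (2). Assume (A1), (A2), and either (A3) or (A3′). If (4) is feasible at $k=0$, then*

1. *(4) is feasible at every $k\ge0$;*
2. *the origin is asymptotically stable for the closed loop;*
3. *there is a finite $T$ with $x(k)=0$ for all $k\ge T$. Under (A3′), one may take $T=2n$.*

**Proof.** Below, plans, predictions and endpoints are the optimal ones unless stated otherwise.

1) Let (4) be feasible at time $k$. From $x(k+1)=x(1|k)$, the shifted plan

$$[u(1|k),\dots,u(n-1|k),\,-K_fz(k)]^T$$

follows the old predictions to $z(k)\in\mathcal X_f$ and then moves to $A_fz(k)$. It is feasible by (A1). Comparing it with the optimal plan gives

$$\|z(k+1)\|_P\le\|A_fz(k)\|_P. \tag{6}$$

2) Suppose that $\|x(k)\|\le\delta$. The null plan is feasible and costs nothing, so $z(k)=0$. By (6), all later endpoints vanish too. Part 1) of Lemma 1 shows that the state follows the null plan from $x(k)$ until time $k+n$, and that

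$$x(j)=0\qquad\text{for all } j\ge k+n. \tag{7}$$

The states along the null plan are linear in $x(k)$, so the origin is Lyapunov stable. Attractivity follows from 3).

3) There is an $m$ such that $\|z(k)\|\le\delta/c$ for all $k\ge m$. Under (A3′), take $m=0$. Under (A3), equations (5) and (6) give

$$\|z(k+1)\|_P^2\le\|z(k)\|_P^2-\|z(k)\|_Q^2,$$

so $\sum_k\|z(k)\|_Q^2<\infty$ and $z(k)\to0$. In either case (3) yields $\|x(m+n)\|\le\delta$, and (7) holds with $k=m+n$. Take $T=m+2n$. $\square$

## 5. Numerical examples

Each example violates exactly one of (A1)–(A3) and satisfies the printed hypotheses of [6, Theorem 4]. Throughout, $K_f=K_{db}$, $\mathcal X=\mathbb R^n$, and all sets are closed and convex. The computations are exact, and $u_i$ stands for $u(i|k)$.

### 5.1. Different gains in the weight and the terminal set

Let $\mathcal U=[-1,1]$ and

$$A=\begin{bmatrix}0&1&0\\0&0&1\\1&-1&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad P=\begin{bmatrix}11&-15&14\\-15&23&-21\\14&-21&21\end{bmatrix}.$$

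Then $K_{db}=[1\ \ {-1}\ \ 1]$ and $A_fx=(x_2,x_3,0)$. The polytope

$$\mathcal X_f=\{x:\ |x_1-x_2+x_3|\le1,\ |x_2-x_3|\le1,\ |x_3|\le1\}$$

satisfies (A1) and has the origin in its interior, so (A2) holds.

Take $K=[1\ \ {-\tfrac13}\ \ 0]$. The characteristic polynomial of $A-BK$ is $s(s^2-s+\tfrac23)$, so $K$ is stabilizing. Moreover,

$$M:=P-(A-BK)^TP(A-BK)=\begin{bmatrix}11&-15&14\\-15&64/3&-20\\14&-20&19\end{bmatrix}$$

has leading principal minors $11$, $29/3$ and $7/3$. Hence $P\succ0$, and (5) holds with $Q=M-K^TRK\succ0$ for small $R>0$.

From $x=(2,2,2)$, the endpoint is

$$z=(2+u_0,\ 2+u_0+u_1,\ 2+u_1+u_2).$$

The plan $(0,-1,-1)$ is feasible, with endpoint $\bar z=(2,1,0)$. Since $P\bar z=(7,-7,7)$, every plan has cost

$$\|z\|_P^2=7+14(1+u_2)+\|z-\bar z\|_P^2.$$

As $u_2\ge-1$, the plan $(0,-1,-1)$ is the unique minimizer. Its first input is zero and $Ax=x$, so the closed loop stays at $(2,2,2)$ forever.

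### 5.2. A terminal set that is not invariant

Let $x(k+1)=(x_2,\ 2x_1+u)$ and $\mathcal U=[-1,1]$. Then $z=2x+U$ and $K_{db}=[2\ \ 0]$. Take $K=K_{db}$ and

$$\mathcal X_f=[-\varepsilon,\varepsilon]\times[-2\varepsilon,2\varepsilon],\qquad 0<\varepsilon\le\tfrac14.$$

This set is arbitrarily small and lies in the admissible invariant set $[-\tfrac12,\tfrac12]^2$, but it is not itself invariant.

At $x(0)=(0,\tfrac12+\varepsilon)$, the plan $(0,-1)$ is feasible. Whichever input is applied, $x_1(1)=\tfrac12+\varepsilon$. Every plan at time $1$ with inputs in $\mathcal U$ then has $z_1\ge2\varepsilon$, so feasibility is lost.

### 5.3. The origin on the boundary of the constraints

Let $0<\lambda<1$, $\mathcal U=[0,\infty)$, and

$$x(k+1)=\lambda\,(x_2,\ x_3,\ x_1-2x_2+3x_3-u).$$

Here $-K_{db}x=x_1-2x_2+3x_3$ and $A_fx=\lambda(x_2,x_3,0)$. Thus (A1) holds for

$$\mathcal X_f=\{x:\ x_1-2x_2+3x_3\ge0,\ x_2\ge2x_3,\ x_3\ge0\}.$$

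Define $P\succ0$ by

$$\|z\|_P^2=(3z_1-z_2)^2+(z_2-2z_1)^2+(z_3-z_1)^2.$$

For small $\lambda$ we have $P-A_f^TPA_f\succ0$, so (5) holds with $K=K_{db}$, a small $R>0$ and some $Q\succ0$.

At $x=\alpha(1,1,1)$ with $\alpha>0$, write $u_i=\alpha\lambda^iv_i$ and $z=\alpha\lambda^3\zeta$. Then

$$\zeta_1=2-v_0,\qquad \zeta_2=3\zeta_1-1-v_1,\qquad \zeta_3=1-2\zeta_1+3\zeta_2-v_2.$$

Every feasible plan has $3\zeta_1-\zeta_2=1+v_1\ge1$, and hence $\|\zeta\|_P^2\ge1$. Equality holds only for $\zeta=(1,2,1)$, which is attained by the feasible choice $v=(1,0,4)$. The next state is then $\lambda x$. So $x(k)=\alpha\lambda^k(1,1,1)$ converges to the origin without ever reaching it.

## 6. Conclusion

For a controllable single-input plant and horizon $n$, successive null plans are shifts of one another. By linearity, this fact alone bounds the state by the last $n$ predicted endpoints. Together with the standard shifted plan, it proves recursive feasibility, asymptotic stability and dead-beat convergence under (A1), (A2), and either (A3) or (A3′). The examples show that none of (A1)–(A3) can simply be omitted.
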